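# Aggregated Momentum at Logarithmic Cost: Regret Bounds from Passive Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated Momentum (AggMo) averages several velocity vectors so that the fast ones damp the oscillations of the slow ones. Its known regret bound does not reflect this effect. The damping coefficients must decay exponentially in time, and the bound grows polynomially with the memory length $\tau=1/(1-\beta_{\max})$. We analyze AggMo with constant coefficients on a bounded domain. For exponentially spaced damping vectors we prove regret $O(\sqrt T\log\tau)$ at every horizon $T$, plus a drift term which vanishes for i.i.d. losses. For i.i.d. losses and any constant learning rate, we determine the worst-case regret up to logarithmic factors. When $\tau=T$, tuned AggMo has regret $\widetilde\Theta(T^{3/5})$, while classical momentum has linear regret at every constant learning rate. For unrestricted drift we find the exact leading constant, which is of order $\sqrt\tau$.

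## 1 Introduction

Momentum (Polyak, 1964) lets an optimizer build up speed by remembering past gradients. A damping coefficient $\beta$ gives a memory of about $\tau=1/(1-\beta)$ steps, and an oscillation, once started, can last just as long. Lucas et al. (2019) proposed AggMo to obtain a long memory without these oscillations. It averages velocities with coefficients such as $0,\ 0.9,\ 0.99,\ 0.999$, and they called the resulting stabilization *passive damping*.

Their convergence theorem is a regret bound for online convex programming. It assumes that the momentum is switched off exponentially fast, so it cannot describe passive damping. Later work allows constant momentum. For a single velocity, Alacaoglu et al. (2020) bound the regret of Adam-type methods, and Yang et al. (2016) obtain $O(\sqrt T+\tau)$ for i.i.d. losses. Danilova (2022) and Xu et al. (2026) treat several velocities on smooth objectives. All of these guarantees deteriorate polynomially in $\tau$.

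In this work we turn passive damping into an inequality which holds at every step of every trajectory. It says that on a bounded domain the velocities cannot all be large unless energy is being dissipated quickly. From it we derive an anytime regret bound in which, apart from a drift term, $\tau$ enters only through its logarithm. The losses need not be smooth.

We then compare AggMo with classical momentum at constant learning rates. We prove upper and lower bounds for both, and they differ by a power of $T$ when the memory is long. Finally we treat arbitrary loss sequences. There we remove the decay assumption from the theorem of Lucas et al. and obtain optimal constants, which also shows that some restriction on drift is needed for logarithmic dependence on $\tau$.

## 2 Background: AggMo and its regret

**Aggregated Momentum.** Let $\Theta\subset\mathbb R^d$ be closed and convex with Euclidean diameter at most $D$, and let $\Pi$ be the projection onto it. The losses $f_t$ are convex, with subgradients of norm at most $G$ on $\Theta$. Starting from $\theta_1\in\Theta$ and $v_0^{(i)}=0$, AggMo takes $g_t\in\partial f_t(\theta_t)$ and sets

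$$
v_t^{(i)}=\beta_i v_{t-1}^{(i)}-g_t,\qquad \bar v_t=\frac1K\sum_{i=1}^K v_t^{(i)},\qquad \theta_{t+1}=\Pi(\theta_t+\gamma_t\bar v_t).\tag{1}
$$

Here $0\le\beta_1\le\dots\le\beta_K<1$. Learning rates $\gamma_t$ are always deterministic, positive and nonincreasing. The unprojected method is covered whenever its iterates stay in $\Theta$. Classical momentum (CM) is the case $K=1$.

**Damping vectors.** We write

$$
\nu_i=1-\beta_i,\qquad \tau=\frac1{\nu_K},\qquad A=\frac1K\sum_i\frac1{\nu_i},\qquad B=\frac1K\sum_i\frac{1+\beta_i}{\nu_i^2}.
$$

For $a\in(0,\frac12]$, we call the damping vector *$a$-spaced* if $\beta_1=0$ and $a\le\nu_{i+1}/\nu_i\le\frac12$ for all $i<K$. We then put $\kappa=K/a$. The choice recommended by Lucas et al., $\beta_i=1-0.1^{i-1}$, is $0.1$-spaced. Since $K\le1+\log_2\tau$, the quantity $\kappa$ is logarithmic in $\tau$ for fixed $a$.

**Regret.** The regret is $R(T)=\max_{u\in\Theta}\sum_{t\le T}[f_t(\theta_t)-f_t(u)]$. We allow the $f_t$ to be independent random functions with finite means $F_t=\mathbb Ef_t$, and define

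$$
\bar R(T)=\max_{u\in\Theta}\mathbb E\sum_{t\le T}[f_t(\theta_t)-f_t(u)],\qquad
\Delta_t=\max_\Theta(F_t-F_{t-1})-\min_\Theta(F_t-F_{t-1}).
$$

Every deterministic sequence is included, and then $\bar R=R$. For i.i.d. losses with mean $F$, the drift $\Delta_t$ is zero and $\mathbb ER(T)\le\bar R(T)+DG\sqrt T$. Indeed, online gradient descent (Zinkevich, 2003) with step $D/(G\sqrt T)$ has regret at most $DG\sqrt T$ on the same losses, and its expected total loss is at least $T\min F$.

**The existing bound.** Lucas et al. take $\gamma_t=\gamma/\sqrt t$ and replace $\beta_i$ by $\beta_i\lambda^t$ with $\lambda<1$. Assuming bounded iterates, their Theorem 1 gives

$$
R(T)\le\frac{D^2\sqrt T}{\gamma}+\frac{\gamma B\sqrt{1+\log T}}2\sum_{j=1}^d\|g_{1:T,j}\|_4^2+\frac{D^2}{2K\gamma(1-\lambda)^2}\sum_i\beta_i,\tag{2}
$$

where $g_{1:T,j}$ lists the $j$-th coordinates of the gradients. Their first term is printed with the $\ell_\infty$ diameter, but the sum over coordinates in the proof gives $D$. The bound becomes infinite as $\lambda\to1$, which is the case we study.

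Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 3 Passive damping as an inequality

Suppose for the moment that the projection is never active, and set

$$
E_t=\Big(\max_i\|v_t^{(i)}\|\Big)\cdot\frac1K\sum_i\|v_t^{(i)}\|,\qquad Q_t=\frac1K\sum_i\nu_i\|v_t^{(i)}\|^2.\tag{3}
$$

The first quantity bounds the kinetic energy, which is what momentum adds to the regret. The second is the rate at which energy is dissipated. For CM we have $E_t=\tau Q_t$, so energy takes $\tau$ steps to leave the system.

For an $a$-spaced vector we show (Lemma 3) that for every time scale $H>0$,

$$
E_t\le HQ_t+\frac{512\,\kappa^2D^2}{H^2\gamma_t^2}.
$$

Velocities with short memory are controlled by their own dissipation. Velocities with long memory dissipate little, but they cannot differ much from one another while the iterates stay in a bounded set. They are therefore all controlled by one velocity of intermediate memory. Exponential spacing supplies such a velocity at every scale, so the analysis can choose $H$ freely and change it over time.

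## 4 Convergence analysis

### 4.1 Logarithmic dependence on the memory length

Our main result is the following.

**Theorem 1.** *Let the damping vector be $a$-spaced and let $\gamma_t=\dfrac{\gamma}{\sqrt t\,\min(t,\tau)}$. Then for all $T\ge1$,*

$$
\bar R(T)\lesssim\Big(\frac{\kappa^2D^2}{\gamma}+\gamma G^2\Big)\sqrt T+\sum_{t=2}^T\min(t,\tau)\,\Delta_t .
$$

*In particular, for i.i.d. losses and $\gamma=\kappa D/G$,*

$$
\mathbb ER(T)\lesssim\frac{1+\log\tau}{a}\,DG\sqrt T\qquad\text{for all }T\ge1.
$$

The factor $\min(t,\tau)$ normalizes the slowest velocity, much like the bias correction of Kingma and Ba (2015). For $t\ge\tau$ the schedule is proportional to $1/\sqrt t$, as in (2).

A bound of the form $\sqrt T+\tau$ is trivial for $T\le\tau$ and reaches order $\sqrt T$ only at $T\approx\tau^2$. The i.i.d. bound in Theorem 1 is within a logarithmic factor of $DG\sqrt T$ from the first step. The proof is in Appendix A.

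### 4.2 Constant learning rates

A decaying learning rate can itself suppress oscillations. To isolate the effect of aggregation we now hold the rate fixed. Rescale so that $D=G=1$. Let $\mathcal S(T,\gamma)$ be the supremum of $\bar R(T)$ over domains, starting points and i.i.d. losses when $\gamma_t\equiv\gamma$. Define

$$
\psi(T,\gamma)=\min\Big\{T,\ \frac1{\gamma\tau}+\frac1{\sqrt\gamma}+T\min\big(\gamma\tau,\gamma^{1/3}\big)\Big\}.
$$

**Theorem 2.** *The following hold for all $T\ge1$ and $\gamma>0$.*

*(a) For an $a$-spaced damping vector, $\mathcal S(T,\gamma)\lesssim\kappa\,\psi(T,\gamma)$.*

*(b) For every damping vector,*
$$K^{-6}\psi(T,\gamma)\lesssim\mathcal S(T,\gamma)\le\frac1{2A\gamma}+\frac{A\gamma T}2+\tau-1.$$

*(c) For CM, $\mathcal S(T,\gamma)\gtrsim\min(T,\tau)$.*

Minimizing over $\gamma$ gives the following rates.

| Method | $\inf_\gamma\mathcal S(T,\gamma)$ | Tight up to |
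|---|---|---|
| CM | $\sqrt T+\min\{\tau,\ T\}$ | absolute constants |
| AggMo, $a$-spaced | $\sqrt T+\min\{(\tau T)^{1/3},\ T^{3/5}\}$ | powers of $\kappa$ |

The rates agree for $\tau\le\sqrt T$ and separate beyond that point. At $\tau=T$, no constant learning rate makes the worst-case average regret of CM vanish, while that of tuned AggMo is $\widetilde\Theta(T^{-2/5})$. The proofs are in Appendix B.

### 4.3 Unrestricted drift

Let $\mathcal W(T)$ be the supremum of $R(T)$ over domains, starting points and deterministic loss sequences.

**Theorem 3.** *For every damping vector, every loss sequence and every $u\in\Theta$,*

$$
\sum_{t\le T}[f_t(\theta_t)-f_t(u)]\le\frac{D^2}{2A\gamma_T}+\frac B2\sum_{t\le T}\gamma_t\|g_t\|^2.\tag{4}
$$

*Here $\Theta$ may be unbounded, provided $\|\theta_t-u\|\le D$ for $t\le T$. For a constant learning rate this is needed only at $t=1$.*

*The constants are optimal for each fixed damping vector. If $\gamma_t=\gamma/\sqrt t$, then $\mathcal W(T)/\sqrt T\to D^2/(2A\gamma)+B\gamma G^2$. For any nonincreasing schedules, even ones depending on $T$,*

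$$
\liminf_{T\to\infty}\mathcal W(T)/\sqrt T\ge DG\sqrt{B/A},
$$

*and the best constant learning rate attains this value.*

For $\gamma_t=\gamma/\sqrt t$, the first term of (4) is smaller than that of (2) by a factor $2A$. The second is no larger, by Cauchy–Schwarz, and the third has disappeared.

Spaced vectors have $A\le2\tau/K$ and $B\ge\tau^2/K$, so $B/A$ lies between $\tau/2$ and $2\tau$. A long memory therefore costs a factor of order $\sqrt\tau$ against an adversary, and at most $\log\tau$ on i.i.d. data. The proof is in Appendix C, followed by some open questions.

## 5 Related work

Alacaoglu et al. (2020) showed that decaying momentum is unnecessary in the regret analysis of Adam-type methods. They express the gradient through consecutive momentum vectors before using the projection. Our proof of (4) begins the same way, using the combination of velocities behind the virtual iterates of Danilova (2022).

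For one velocity and no constraints, Ghadimi et al. (2015) and Yang et al. (2016) let the momentum term telescope through function values. The upper bound in Theorem 2(b) extends their argument to several velocities and to projections. Their results do not need a bounded domain, which Theorem 1 uses in an essential way.

Danilova (2022) analyzes AggMo with exact gradients on smooth objectives. Xu et al. (2026) prove stochastic $O(T^{-1/2})$ rates on smooth convex objectives for a class of kernels containing mixtures of momenta. In both, the admissible step sizes and the resulting bounds depend polynomially on the memory length. Several time scales also appear in AdEMAMix (Pagliardini et al., 2024). Another line of work obtains $T^{-1/2}$ rates by raising a single coefficient to one on a schedule coupled to the learning rate (Sebbouh et al., 2021; Li et al., 2022). Our coefficients stay fixed.

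Two of our tools are classical. Lemma 1 is a case of the results of Kaluza (1928) on reciprocal power series, and we include a short proof. Pairing a monotone map with a filter of this sign pattern is the idea behind the multipliers of Zames and Falb (1968), used in optimization by Lessard et al. (2016). Our drift measure follows Besbes et al. (2015).

## 6 Conclusion

Passive damping can be proved for general convex losses. With constant, exponentially spaced coefficients, AggMo pays only a logarithmic price for its memory on i.i.d. data. At constant learning rates and long memory, it is polynomially better than classical momentum. Against an unrestricted adversary, a factor of order $\sqrt\tau$ remains necessary.

## References

- A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
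- M. Danilova. On the convergence analysis of aggregated heavy-ball method. arXiv:2203.02396, 2022.
- E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.
- T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, 1928.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- X. Li, M. Liu, F. Orabona. On the last iterate convergence of momentum methods. ALT, 2022.
- J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: Stability through passive damping. ICLR, 2019. arXiv:1804.00325.
- M. Pagliardini, P. Ablin, D. Grangier. The AdEMAMix optimizer: Better, faster, older. arXiv:2409.03137, 2024.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
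- O. Sebbouh, R. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. COLT, 2021.
- H. Xu, Y. Ren, C. Zhou, Q. Deng, D. Ge, Y. Ye. Hybrid momentum methods for optimizing deep learning models. arXiv:2610.27674, 2026.
- T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Convergence proof

Fix $u\in\Theta$ and write

$$
x_t=\theta_t-u,\qquad\delta_t=\theta_{t+1}-\theta_t,\qquad y_t=\delta_t/\gamma_t,\qquad n_t=\bar v_t-y_t.
$$

Gradients, velocities, $\delta$, $y$ and $n$ vanish for $t\le0$. Optimality of the projection gives

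$$
\langle n_t,\theta_{t+1}-\theta\rangle\ge0\qquad\text{for all }\theta\in\Theta.\tag{5}
$$

Dividing the $i$-th velocity update by $\nu_i$ and averaging gives

$$
-Ag_t=\bar v_t+W_t-W_{t-1},\qquad W_t=\frac1K\sum_i\frac{\beta_i}{\nu_i}v_t^{(i)}.\tag{6}
$$

Power series in $z$ act on sequences by convolution, and $\|\cdot\|_1$ denotes the sum of the absolute values of the coefficients. Then $\bar v=-Mg$, where

$$
M(z)=\frac1K\sum_i\frac1{1-\beta_iz}=\sum_{k\ge0}m_kz^k.
$$

**Lemma 1.** *The series $L=1/M$ has the form $L(z)=1-\sum_{k\ge1}p_kz^k$, with $p_1\ge p_2\ge\dots\ge0$, $\sum p_k=1-1/A$ and $\sum kp_k\le(\tau-1)/A$.*

**Proof.** Let $\Lambda=\operatorname{diag}(\beta_i)$, $b=(\sqrt{\beta_i/K})_i$ and $J=\Lambda-bb^\top$. By Cauchy–Schwarz, $0\preceq J\preceq\Lambda\prec I$. Since $M(z)=1+zb^\top(I-z\Lambda)^{-1}b$, the Sherman–Morrison formula gives $L(z)=1-zb^\top(I-zJ)^{-1}b$. Hence $p_k=b^\top J^{k-1}b$ is nonnegative, nonincreasing and exponentially decaying. Finally, $L(1)=1/A$ and $-L'(1)=M'(1)/A^2\le(\tau-1)/A$. ∎

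The next lemma shows that the terms created by the projection have a favorable sign.

**Lemma 2.** *If $w'_t\ge0$ and $w'_{t+1}\le w'_t+1$ for all $t$, then $\sum_{t\le T}\langle(Ln)_t,\ x_{t+1}+w'_t\delta_t\rangle\ge0$.*

**Proof.** Fix $s\le T$ and put $N_k=\langle n_s,\theta_{s+1}-\theta_{s+1+k}\rangle$. Then $N_0=0$, and $N_k\ge0$ by (5). The terms containing $n_s$ add up to

$$
\Big(1-\sum_{k=1}^{T-s}p_k\Big)\langle n_s,x_{s+1}\rangle+w'_s\langle n_s,\delta_s\rangle+\sum_{k=1}^{T-s}p_k\big[(1+w'_{s+k})N_k-w'_{s+k}N_{k-1}\big].
$$

The first two terms are nonnegative by (5). In the last sum, the coefficient of $N_k$ for $k\ge1$ is at least $p_k(1+w'_{s+k})-p_{k+1}w'_{s+k+1}\ge0$. ∎

We now view the projected trajectory as an unprojected one. Define

$$
\tilde g=-Ly=g+Ln,\qquad\tilde v_t^{(i)}=\beta_i\tilde v_{t-1}^{(i)}-\tilde g_t.
$$

The average of the $\tilde v_t^{(i)}$ is $-(M\tilde g)_t=y_t$. From here on, $E_t$ and $Q_t$ are defined by (3) with $\tilde v$ in place of $v$. Note that $\|y_t\|^2\le\frac1K\sum_i\|\tilde v_t^{(i)}\|^2\le E_t$.

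**Lemma 3 (passive damping).** *For an $a$-spaced vector, every $t$ and every $H>0$,*

$$
E_t\le HQ_t+\frac{512\,\kappa^2D^2}{H^2\gamma_t^2}\,\mathbf 1\{H<4\tau\}.
$$

**Proof.** Fix $j$ and put $k_j=K-j+1$. We first show that

$$
\|\tilde v_t^{(i)}-\tilde v_t^{(j)}\|\le\frac{4K\nu_jD}{k_j\gamma_t}\qquad(i>j).\tag{7}
$$

We have the factorization

$$
\tilde v^{(i)}-\tilde v^{(j)}=(\beta_i-\beta_j)z\cdot\frac{L}{1-\beta_jz}\cdot\frac{y}{1-\beta_iz},\qquad0\le\beta_i-\beta_j\le\nu_j.
$$

At a time $s\le t$, the last factor equals $\sum_{l\le s}\beta_i^{s-l}\gamma_l^{-1}\delta_l$. These weights are nondecreasing in $l$. Summation by parts therefore writes it as a nonnegative combination of the vectors $\theta_{s+1}-\theta_l$ with total weight $1/\gamma_s$. Its norm is at most $D/\gamma_t$.

For the middle factor, let $r=L/(1-z)$. By Lemma 1 its coefficients $r_k$ are nonnegative and nonincreasing, so $\|(1-z^l)r\|_1\le2\sum_{k<l}r_k$. Since $\frac{1-z}{1-\beta_jz}=\sum_{l\ge1}\nu_j\beta_j^{l-1}(1-z^l)$, we get

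$$
\Big\|\frac L{1-\beta_jz}\Big\|_1\le2\sum_{k\ge0}r_k\beta_j^k=\frac2{\nu_jM(\beta_j)}\le\frac{4K}{k_j}.
$$

The last step uses $\nu_j/(1-\beta_i\beta_j)\ge\frac12$ for all $i\ge j$. This proves (7).

Let $U=\sum_{i\le j}\|\tilde v_t^{(i)}\|$. Spacing gives $\sum_{i\le j}1/\nu_i\le2/\nu_j$, so $U^2\le2KQ_t/\nu_j$ by Cauchy–Schwarz. Let $V$ be the right side of (7) if $j<K$, and $V=0$ if $j=K$. The largest of the norms $\|\tilde v_t^{(i)}\|$ is at most $U+V$, and their sum is at most $k_j(U+V)$. With $H_j=4k_j/\nu_j$, we obtain

$$
E_t\le\frac{2k_j}K(U^2+V^2)\le H_jQ_t+\frac{512K^2D^2}{H_j^2\gamma_t^2}\,\mathbf 1\{j<K\}.
$$

We have $H_1=4K$, $H_K=4\tau$ and $H_j\ge aH_{j+1}$. If $H\ge4\tau$, take $j=K$. If $4K\le H<4\tau$, take the largest $j$ with $H_j\le H$, which satisfies $H_j>aH$.

In the remaining case $H<4\min(K,\tau)$, we have $\|\tilde v_t^{(1)}\|=\|(Ly)_t\|\le2D/\gamma_t$. Then (7) with $j=1$ gives $E_t\le36D^2/\gamma_t^2$. This suffices because $512\kappa^2/H^2\ge128$. ∎

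We can now bound the regret for a general schedule. The weights $w_t$ below belong to the analysis only.

**Lemma 4.** *Let the damping vector be $a$-spaced. Let $w_t$ be a positive, nondecreasing, concave sequence with $w_2-w_1\le\frac12$ and $w_t(\gamma_{t-1}/\gamma_t-1)\le\frac12$ for $t\ge2$. Then*

$$
\begin{aligned}
\bar R(T)\lesssim{}&w_1DG+\sum_{t=2}^Tw_t\Delta_t+G^2\sum_{t\le T}\gamma_t(1+w_t)\\
&+\max_{t\le T}\frac{KD^2}{\gamma_t\min(w_t,\tau)}+\sum_{t\le T:\ w_t<24\tau}\frac{\kappa^2D^2}{\gamma_tw_t^2}.
\end{aligned}
$$

**Proof.** Put $\gamma_0=\gamma_1$ and $w'_t=w_t\gamma_{t-1}/\gamma_t$. Then $w_t\le w'_t\le w_t+\frac12$, so Lemma 2 applies to $w'$.

*Energy.* For each velocity, dropping the index $i$,

$$
-\langle\tilde g_t,\tilde v_t\rangle=\nu\|\tilde v_t\|^2+\tfrac\beta2\big(\|\tilde v_t\|^2-\|\tilde v_{t-1}\|^2+\|\tilde v_t-\tilde v_{t-1}\|^2\big).
$$

We also have $\frac\nu2\|\tilde v_t\|^2\ge\frac\nu4(\|\tilde v_t\|^2-\|\tilde v_{t-1}\|^2)+\frac\nu8\|\tilde v_t-\tilde v_{t-1}\|^2$. Set $S_t=\frac1{4K}\sum_i(1+\beta_i)\|\tilde v_t^{(i)}\|^2$, so that $S_t\le E_t/2$. Averaging over $i$ and using Jensen's inequality gives

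$$
-\langle\tilde g_t,y_t\rangle\ge\tfrac12Q_t+S_t-S_{t-1}+\tfrac18\|y_t-y_{t-1}\|^2.
$$

Since $\langle g_t,y_{t-1}-y_t\rangle\le2\|g_t\|^2+\frac18\|y_t-y_{t-1}\|^2$, it follows that

$$
\langle g_t,y_{t-1}\rangle\le2\|g_t\|^2-\tfrac12Q_t-(S_t-S_{t-1})-\langle(Ln)_t,y_t\rangle.
$$

Multiply by $w_t\gamma_{t-1}=w'_t\gamma_t$ and sum by parts. As $w_{t+1}\gamma_t-w_t\gamma_{t-1}\le\gamma_t/2$, we obtain

$$
\begin{aligned}
\sum_{t\le T}w_t\langle g_t,\delta_{t-1}\rangle\le{}&\sum_{t\le T}\gamma_t\Big[2w'_t\|g_t\|^2-\frac{w_t}2Q_t+\frac14E_t\Big]\\
&-w_T\gamma_TS_T-\sum_{t\le T}\langle(Ln)_t,w'_t\delta_t\rangle.
\end{aligned}\tag{8}
$$

*Linearized regret.* We have

$$
\langle g_t,x_t\rangle=\langle\tilde g_t,x_{t+1}\rangle-\langle(Ln)_t,x_{t+1}\rangle-\gamma_t\langle g_t,y_t\rangle,\tag{9}
$$

and the last term is at most $\gamma_t(\|g_t\|^2+E_t)/2$. Define $\tilde W$ from $\tilde v$ as in (6). That identity and summation by parts give

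$$
\sum_{t\le T}\langle\tilde g_t,x_{t+1}\rangle=-\frac1A\sum_{t\le T}\langle y_t,x_{t+1}\rangle+\frac1A\sum_{t\le T}\langle\tilde W_{t-1},\delta_t\rangle-\frac1A\langle\tilde W_T,x_{T+1}\rangle.
$$

We bound the three terms in turn.

- Since $-2\langle\delta_t,x_{t+1}\rangle\le\|x_t\|^2-\|x_{t+1}\|^2$, the first is at most $D^2/(2A\gamma_T)$.
- Since $\beta_1=0$, we have $\tilde W_{t-1}/A=(\tilde W_t+y_t)/A-\tilde v_t^{(1)}$. Here $(\tilde W_t+y_t)/A$ is a convex combination of the $\tilde v_t^{(i)}$. So the second term is at most $2\sum\gamma_tE_t$.
- The third is at most $D\max_i\|\tilde v_T^{(i)}\|\le2D\sqrt{KS_T}\le w_T\gamma_TS_T+KD^2/(w_T\gamma_T)$.

Now sum (9), add (8), and discard the projection terms by Lemma 2. On every trajectory,

$$
\begin{aligned}
\sum_{t\le T}\langle g_t,x_t+w_t\delta_{t-1}\rangle\le{}&\frac{D^2}{2A\gamma_T}+\frac{KD^2}{w_T\gamma_T}+2G^2\sum_{t\le T}\gamma_t(1+w_t)\\
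&+3\sum_{t\le T}\gamma_t\Big(E_t-\frac{w_t}6Q_t\Big).
\end{aligned}\tag{10}
$$

Apply Lemma 3 with $H=w_t/6$ and use $A\ge\tau/K$. The right side of (10) is then at most a constant times the last three terms in the statement. The same holds if the horizon in (10) is any $T'\le T$.

*Convexity.* Let $\ell_t=\mathbb E[F_t(\theta_t)-F_t(u)]$ and $\rho_t=\sum_{s\le t}\ell_s$. The loss $f_t$ is convex and independent of $(\theta_{t-1},\theta_t)$. Hence $\mathbb E\langle g_t,x_t\rangle\ge\ell_t$, and for $t\ge2$,

$$
\mathbb E\langle g_t,\delta_{t-1}\rangle\ge\mathbb E[F_t(\theta_t)-F_t(\theta_{t-1})]\ge\ell_t-\ell_{t-1}-\Delta_t.
$$

Choose $T'\in\{0,\dots,T\}$ maximizing $\rho_t$. If $T'=0$ there is nothing to prove. Otherwise $\ell_{T'}\ge0$, and the expected left side of (10) at horizon $T'$ is at least

$$
\rho_{T'}+w_{T'}\ell_{T'}-w_1\ell_1-\sum_{t<T'}(w_{t+1}-w_t)\ell_t-\sum_{t=2}^{T'}w_t\Delta_t.
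$$

The increments of $w$ are nonincreasing and lie in $[0,\frac12]$. By summation by parts, the first sum is at most $\rho_{T'}/2$. Since $\ell_1\le DG$ and $\rho_T\le\rho_{T'}$, the lemma follows. ∎

**Proof of Theorem 1.** Take $w_t=\min(t/12,24\tau)$. For $t\ge2$,

$$
t\Big(\frac{\gamma_{t-1}}{\gamma_t}-1\Big)\le t\Big(\frac{t^2}{(t-1)^2}-1\Big)\le6,
$$

so Lemma 4 applies. Moreover $\min(t,\tau)/12\le w_t\le24\min(t,\tau)$.

The first term of Lemma 4 is at most $DG\le D^2/\gamma+\gamma G^2$. The second is of the order of the stated drift term. The third is $\lesssim\gamma G^2\sqrt T$, and the fourth is $\lesssim KD^2\sqrt T/\gamma$. In the fifth, $w_t=t/12$ and $1/\gamma_t\le t^{3/2}/\gamma$, so it is $\lesssim\kappa^2D^2\sqrt T/\gamma$. The i.i.d. statement follows from $\Delta_t=0$ and $\mathbb ER\le\bar R+DG\sqrt T$. ∎

## Appendix B: Constant learning rate analysis

In this appendix $D=G=1$, the losses are i.i.d. with mean $F$, and $u$ minimizes $F$.

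### B.1 Upper bounds

**Proof of Theorem 2(a).** The bound $\mathcal S\le T$ is trivial, and it settles the case $\gamma>1$. For $\gamma\le1$, apply Lemma 4 with

$$
\bar w=\min\{24\tau,(\kappa/\gamma)^{2/3}\},\qquad w_t=\min\{\bar w,\ \kappa\gamma^{-1/2}+t/2\}.
$$

The first term is $\lesssim\kappa\gamma^{-1/2}$ and the second is zero. The third is at most $2\gamma T\bar w\lesssim\kappa T\min(\gamma\tau,\gamma^{1/3})$. Since $\min(w_t,\tau)\ge\min(\tau,\gamma^{-1/2})$, the fourth is at most $K/(\gamma\tau)+K\gamma^{-1/2}$.

In the fifth term, the times with $w_t<\bar w$ contribute at most $2\kappa\gamma^{-1/2}$, by comparison with an integral. The times with $w_t=\bar w<24\tau$ contribute at most $T\kappa^2/(\gamma\bar w^2)=\gamma T\bar w$. ∎

**Proof of the upper bound in Theorem 2(b).** Extend $x_t=x_1$ and $\ell_t=\ell_1$ to $t\le0$, and put

$$
\zeta_t=x_t-\sum_{k\ge1}p_kx_{t-k}=\frac{x_t}A+\sum_{k\ge1}p_k(x_t-x_{t-k}).
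$$

Then $\zeta_1=x_1/A$ and $\zeta_t-\gamma g_t=\zeta_{t+1}+\gamma(Ln)_t$. Squaring and summing gives

$$
2\gamma\sum_{t\le T}\langle g_t,\zeta_t\rangle\le\frac1{A^2}+\gamma^2T-2\gamma\sum_{s\le T}\Big\langle n_s,\ \zeta_{s+1}-\sum_{k=1}^{T-s}p_k\zeta_{s+1+k}\Big\rangle.
$$

Expand the vector paired with $n_s$ in terms of the $x_j$. For $l\ge1$, the coefficient of $x_{s+1-l}$ is $-p_l+\sum_{k\le T-s}p_kp_{k+l}$. For $1\le l\le T-s$, the coefficient of $x_{s+1+l}$ is $-p_l+\sum_{l<k\le T-s}p_kp_{k-l}$. Both are nonpositive by Lemma 1.

All the coefficients together sum to $(1-\sum_{k\le T-s}p_k)/A\ge0$. The vector is therefore a nonnegative combination of $x_{s+1}$ and the differences $x_{s+1}-x_j$. By (5), we may discard the sum over $s$.

Convexity gives $\mathbb E\langle g_t,\zeta_t\rangle\ge\ell_t/A+\sum_kp_k(\ell_t-\ell_{t-k})$. Since $0\le\ell_t\le1$, we have $\sum_{t=1}^T(\ell_t-\ell_{t-k})\ge-k$. Lemma 1 now yields

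$$
\frac{\bar R(T)-(\tau-1)}A\le\frac1{2\gamma A^2}+\frac{\gamma T}2.\qquad∎
$$

### B.2 Lower bounds

**Proof of the lower bound in Theorem 2(b).** We use two problems.

*Slow start.* Let $\Theta=[0,1]$, $f_t(\theta)=\theta$ and $\theta_1=1$. Then $\theta_{t+1}\ge1-\gamma t\min(t,\tau)$. This is at least $\frac12$ for $t\le\frac12\max\{\gamma^{-1/2},1/(\gamma\tau)\}$. Hence $\mathcal S\ge1$ and

$$
\mathcal S\gtrsim\min\{T,\ 1/(\gamma\tau)+\gamma^{-1/2}\}.\tag{11}
$$

*Noise.* Set

$$
h=\max\{1,\lfloor\min(\tau,\gamma^{-2/3})\rfloor\},\qquad\sigma=\frac{\sqrt h}{eK},\qquad\mu=\frac\sigma{32h},\qquad q=\lceil(\sigma/640)^2\rceil.
$$

Suppose first that $T<2h$. Then either $\gamma>1$ and $T=1$, or $\gamma\le1$ and $T\gamma^{1/3}\le2\gamma^{-1/2}$. In both cases the first problem suffices, so we assume $T\ge2h$.

Let $\Theta=[-\frac12,\frac12]$ and $f_t(\theta)=\mu|\theta|-\xi_t\theta/2$, with independent uniform signs $\xi_t$. Then $\bar R(T)=\mu\sum_t\mathbb E|\theta_t|$. Fix $t\ge0$ and condition on $\xi_1,\dots,\xi_t$. For $1\le s\le2h$,

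$$
\bar v_{t+s}=b_s+\tfrac12Z_s+\eta_s,\qquad b_s=\frac1K\sum_i\beta_i^sv_t^{(i)},\qquad Z_s=\sum_{j=1}^sm_{s-j}\xi_{t+j},
$$

where $|\eta_s|\le2h\mu=\sigma/16$.

There is a window $I=\{s_0,\dots,s_0+q-1\}\subset[h,2h-1]$, determined by the past, on which $b_s\ge0$ throughout or $b_s\le0$ throughout. This is trivial if $q=1$. If $q\ge2$, then $Kq\le h$, so there are $K$ disjoint candidate windows. A sum of at most $K$ real exponentials either vanishes identically or has at most $K-1$ real zeros, so one candidate works. By symmetry we treat the case $b_s\ge0$.

For $k\le h-1\le\tau-1$ we have $m_k\ge1/(eK)$, so $\mathbb EZ_{s_0}^2\ge\sigma^2$. Also $\mathbb EZ_{s_0}^4\le3(\mathbb EZ_{s_0}^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr(Z_{s_0}\ge\sigma/2)\ge3/32$.

Next we bound the change of $Z$ across $I$. It is the average of the sequences $Z_s^{(i)}=\sum_{j=1}^s\beta_i^{s-j}\xi_{t+j}$, and

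$$
Z^{(i)}_{s_0+l}-Z^{(i)}_{s_0}=\sum_{j=1}^l\beta_i^{l-j}\xi_{t+s_0+j}-(1-\beta_i^l)Z_{s_0}^{(i)}.
$$

By summation by parts, the first term is bounded in absolute value by twice the largest absolute partial sum of these signs. By Doob's inequality, its expected maximum over $l<q$ is at most $4\sqrt{q-1}$. For the second term, use $1-\beta_i^l\le\sqrt{l\nu_i}$ and $\mathbb E|Z^{(i)}_{s_0}|\le\nu_i^{-1/2}$. Together these give

$$
\mathbb E\max_{s\in I}|Z_s-Z_{s_0}|\le5\sqrt{q-1}\le\sigma/128.
$$

By Markov's inequality, this maximum exceeds $\sigma/4$ with probability at most $1/32$. So with probability at least $1/16$, we have $\bar v_{t+s}\ge\sigma/16$ for all $s\in I$.

On this event, write $\vartheta_l=\theta_{t+s_0+l}$ and $k=\lceil q/2\rceil$. For $0\le l\le\lfloor q/2\rfloor$ we have $\vartheta_{l+k}\ge\min\{\frac12,\vartheta_l+k\gamma\sigma/16\}$. Hence $|\vartheta_l|+|\vartheta_{l+k}|\ge\min\{\frac12,k\gamma\sigma/16\}$. Summing over $l$ and taking expectations,

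$$
\sum_{s=1}^{2h}\mathbb E|\theta_{t+s}|\gtrsim q\min(1,q\gamma\sigma)\gtrsim\sigma^2\min(1,\gamma\sigma^3).
$$

There are at least $T/(4h)$ disjoint blocks of length $2h$, so

$$
\mathcal S\gtrsim K^{-6}\,T\min(h^{-1/2},\gamma h).
$$

If $\gamma>1$, the minimum is $1$. If $\gamma\le1$, it equals $\gamma h\ge\frac12\min(\gamma\tau,\gamma^{1/3})$. Combining this with (11) completes the proof. ∎

**Proof of Theorem 2(c).** Let $N=\min(T,\lfloor\tau\rfloor)$. If $\gamma>1$ or $\gamma<16/N^2$, part (b) gives the claim. Otherwise $N\ge4$ and $1-\beta\le1/N$.

Take $f_t(\theta)=\theta^2/2$ on $[-\frac12,\frac12]$, with $\theta_0=\theta_1=\frac14$. Without projection, $\theta_{t+1}=(1+\beta-\gamma)\theta_t-\beta\theta_{t-1}$. Put $c=(1+\beta-\gamma)/(2\sqrt\beta)\ge0$. Then

$$
1-c=\frac{\gamma-(1-\sqrt\beta)^2}{2\sqrt\beta}\ge\frac{15\gamma}{32}.
$$

So $c=\cos\omega$ for some $\omega\in(0,\pi/2]$ with $\sin^2\omega\ge15\gamma/32\ge4/N^2$. The solution is $\theta_t=\alpha\beta^{t/2}\cos(\omega t+\phi)$, and the initial conditions give

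$$
\frac1{16}\le\alpha^2=\frac{\gamma}{16\beta\sin^2\omega}<\frac14.
$$

The projection is therefore never active. For $t\le N$ we have $\beta^t\ge\frac14$. Also $\sum_{t=1}^N\cos^2(\omega t+\phi)\ge N/2-1/(2\sin\omega)\ge N/4$. The regret is at least $N/512$. ∎

### B.3 Tuning the learning rate

For the upper bound in the AggMo row of the table, choose

$$
\gamma=\begin{cases}1/(\tau\sqrt T),&\tau\le\sqrt T,\\(\tau T)^{-2/3},&\sqrt T<\tau\le T^{4/5},\\T^{-6/5},&\tau>T^{4/5}.\end{cases}
$$

For the lower bound, weighted AM–GM gives

$$
\frac1{\gamma\tau}+T\gamma\tau\ge\sqrt T,\qquad\gamma^{-1/2}+T\gamma\tau\ge(\tau T)^{1/3},\qquad\gamma^{-1/2}+T\gamma^{1/3}\ge T^{3/5}.
$$

The first two apply when $\gamma\tau\le\gamma^{1/3}$, and the third applies otherwise. In particular $\psi\ge\sqrt T$ always. The CM row follows from this, parts (b) and (c), and $\mathcal S\le T$.

## Appendix C: Adversarial analysis

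**Proof of the upper bound in Theorem 3.** By (6) and summation by parts,

$$
A\sum_{t\le T}\langle g_t,x_t\rangle=-\sum_{t\le T}\langle\bar v_t,x_t\rangle+\sum_{t\le T}\langle W_t,\delta_t\rangle-\langle W_T,x_{T+1}\rangle.
$$

Nonexpansiveness of $\Pi$ gives $\|\delta_t\|\le\gamma_t\|\bar v_t\|$ and $\|x_{t+1}\|\le\|x_t+\gamma_t\bar v_t\|$. Squaring the latter and summing,

$$
-\sum_{t\le T}\langle\bar v_t,x_t\rangle\le\frac{D^2-\|x_{T+1}\|^2}{2\gamma_T}+\sum_{t\le T}\frac{\gamma_t}2\|\bar v_t\|^2.
$$

For a constant rate this uses only $\|x_1\|\le D$. Applying Young's inequality to $\langle W_T,x_{T+1}\rangle$, we obtain

$$
A\sum_{t\le T}\langle g_t,x_t\rangle\le\frac{D^2}{2\gamma_T}+\sum_{t\le T}\gamma_t\|\bar v_t\|\Big(\frac{\|\bar v_t\|}2+\|W_t\|\Big)+\frac{\gamma_T}2\|W_T\|^2.
$$

Let $\hat v_t$ and $\hat W_t$ be the scalar versions of $\bar v_t$ and $W_t$, generated by the gradients $-\|g_t\|$ for $t\le T$ and by zero afterwards. They dominate $\|\bar v_t\|$ and $\|W_t\|$ for $t\le T$. For $t>T$, (6) gives $\hat W_{t-1}=\hat W_t+\hat v_t$, so $\hat W_T^2/2=\sum_{t>T}\hat v_t(\hat v_t/2+\hat W_t)$. Setting $\gamma_t=\gamma_T$ for $t>T$, the last two terms above are at most

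$$
\sum_{t\ge1}\gamma_t\hat v_t(\hat v_t/2+\hat W_t).\tag{12}
$$

The two factors are convolutions of $\|g_t\|$ with nonnegative kernels of masses $A$ and $B/2$. By Jensen's inequality and monotonicity of $\gamma_t$, convolution with a nonnegative kernel has norm at most its mass on $\ell_2$ with weights $\gamma_t$. By Cauchy–Schwarz, (12) is at most $\frac{AB}2\sum_{t\le T}\gamma_t\|g_t\|^2$. Convexity now gives (4). ∎

**Proof of optimality in Theorem 3.** Rescale so that $D=G=1$. Take $\Theta=[0,1]$, $\theta_1=1$ and $f_t(\theta)=g_t\theta$, so that $\mathcal W(T)\ge\sum_tg_t\theta_t$. We work along a subsequence attaining the limit inferior, and may assume $\mathcal W(T)=O(\sqrt T)$.

Fix $\varepsilon\in(0,\frac13)$. Put $t_0=\lceil\varepsilon T\rceil$ and $P_t=\bar v_t(\bar v_t/2+W_t)$, so that $P_t\ge-AB/2$ always. The two kernels above are summable. We can therefore fix $k$ such that, whenever the last $k$ gradients all equal $\pm1$, we have $\mp\bar v_t\ge\frac12$ and $P_t\ge(1-\varepsilon)AB/2$.

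*The learning rate must become small.* Let the $g_t$ be independent, equal to $-1$ with probability $\frac14$ and to $1$ otherwise. For $t\ge k$, we have $\theta_{t+1}\ge\min(1,\gamma_t/2)$ with probability at least $4^{-k}$. Hence

$$
\mathcal W(T)\ge\tfrac12\,4^{-k}\sum_{k\le t<T}\min(1,\gamma_t/2),
$$

which forces $\gamma_{t_0}\to0$.

*Oscillation.* Fix an integer $N\ge k/\varepsilon$. Let $g_t=0$ for $t\le t_0$. Then alternate $N$ gradients $+1$ with $N$ gradients $-1$, stopping after a whole number of periods at a time $t_1=(1-\varepsilon)T+O(N)$.

For $t\le t_1$, the sums $\Sigma_t=\sum_{s\le t}g_s$ lie in $[0,N]$. So $X_t=\sum_{s\le t}\bar v_s=-(M\Sigma)_t$ lies in $[-AN,0]$. By summation by parts, the unprojected iterates up to $\theta_{t_1+1}$ lie in $[1-AN\gamma_{t_0},1]$. The projection is thus inactive for large $T$.

Summing (6) gives $-A\Sigma_t=X_t+W_t$. Since $\Sigma_{t_1}=0$,

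$$
A\sum_{t\le t_1}g_t\theta_t=\sum_{t\le t_1}\gamma_t(X_t+W_t)\bar v_t=\sum_{t\le t_1}\gamma_t\Big[\frac{X_t^2-X_{t-1}^2}2+P_t\Big]\ge\sum_{t\le t_1}\gamma_tP_t,
$$

where the inequality uses monotonicity of $\gamma_t$. Let $\Gamma=\sum_{t_0<t\le t_1}\gamma_t$. Comparing each half-period with the preceding one, the first $k$ steps of all half-periods have total weight at most $k\gamma_{t_0}+\varepsilon\Gamma$. This phase therefore contributes at least $(1-3\varepsilon)B\Gamma/2-o(1)$.

*Crossing the domain.* Let $g_t=1$ for $t>t_1$. The iterate starts at $\vartheta=\theta_{t_1+1}=1-o(1)$, stays nonnegative, and moves at most $A\gamma_{t_1}$ per step. This phase contributes at least $\frac\vartheta2\min\{T-t_1,\ \vartheta/(A\gamma_{t_1})\}$. Since $\mathcal W(T)=O(\sqrt T)$, the second entry is the minimum for large $T$. Thus

$$
\mathcal W(T)\ge(1-3\varepsilon)\frac{B\Gamma}2+\frac{1-o(1)}{2A\gamma_{t_1}}-o(1).
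$$

For $\gamma_t=\gamma/\sqrt t$ we have $\Gamma\sim2\gamma(\sqrt{1-\varepsilon}-\sqrt\varepsilon)\sqrt T$, and letting $\varepsilon\to0$ matches (4). For a general schedule, use $\Gamma\ge(t_1-t_0)\gamma_{t_1}$ and AM–GM, then let $\varepsilon\to0$. This gives $\liminf\mathcal W(T)/\sqrt T\ge\sqrt{B/A}$. By (4), the constant rate $1/\sqrt{ABT}$ attains it. ∎

### C.1 Open questions

**The logarithmic factor.** We do not know whether the factor $\kappa$ in Theorem 1 can be removed. The powers of $K$ in Theorem 2 do not match, and we have not optimized the absolute constants. Our results describe growth in $\tau$ and are not numerical predictions for $K=3$.

**Other comparisons.** The separation from CM is proved for constant learning rates only. It remains to determine how much of the gap a decaying rate can close, and how the best exponent depends on $K$ when the number of velocities is fixed.
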